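# Short Steps of the Nonmonotone Algorithm of Moving Asymptotes Can Leave an Analytic Valley in Four Variables but Not in Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonmonotone algorithm of moving asymptotes relaxes its line search so that the iterates can leave the valley in which they start. We ask whether this is still possible when the move limit is too short for a jump over the rim. For real analytic functions of at most three variables it is not. Given a starting level below the rim of a bounded valley, there is a move limit below which no choice of relaxation, asymptotes or other parameters leads out. The same holds in every dimension if the restrictions of the function to coordinate slices of dimension 2 to n−2 have only isolated stationary points. The threshold is sharp. For an explicit polynomial in four variables and every move limit, the algorithm can be steered from points arbitrarily near a strict local minimizer, over a barrier, to points arbitrarily near a global minimizer. The steering depends on the function and the move limit, but the total relaxation is fixed. A similar escape is possible for every positive analytic function that depends on each of its m variables, once it is lifted to 2m+2 variables.

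**Key words:** Algorithm of moving asymptotes, nonmonotone line search, move limit, stability of local minimizers, real analytic functions

## INTRODUCTION

This study concerns the problem:

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

where f has a continuous gradient $g=\nabla f$ and may have several local minimizers. The method of moving asymptotes (Svanberg, 1987) computes its steps from separable convex models of f.

In 1986, Grippo *et al.* allowed a line search to compare the trial value with the largest of several recent values. In 2008, Yu and Pu brought convex combinations of recent values into this comparison. Under both rules, $f(x^k)\le f(x^0)$. To remove this restriction, Hu and Wang (2013) combined a moving asymptotes direction $s^k$ with the test:

$$f(x^k+\alpha s^k)\le \lambda^{h_k\,\mathrm{sign}(\bar f_k)}\,\bar f_k+\rho\alpha\, g(x^k)^Ts^k \tag{2}$$

Here $\bar f_k$ is a convex combination of the last $\min(k+1,M)$ values, $\lambda\ge1$, $h_k\ge0$ and $\sum h_k\le\gamma$. We call $\lambda^\gamma$ the total relaxation. On a test function of two variables, they observed that increasing λ carried the iterates from a local valley to the global minimizer.

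In that experiment a single step was allowed to be long enough to cross the barrier. It is therefore natural to ask whether the relaxation also lets the algorithm **climb** a barrier by many short steps. Every run satisfies:

$$(x_i^{k+1}-x_i^k)\,g_i(x^k)\le0,\qquad |x_i^{k+1}-x_i^k|\le c,\qquad i=1,\dots,n \tag{3}$$

with c equal to the parameter $c_1$ of the algorithm. We call any finite or infinite sequence satisfying Eq. 3 **sign-consistent with move limit c**. On a smooth function, one such step gains at most $O(c^2)$. The question is whether these gains can add up to a fixed height, however small c is.

The closest earlier results do not decide this. Absil and Kurdyka (2006) proved that local minimizers of analytic functions are stable for the gradient flow, and Absil *et al.* (2005) treated discrete methods under strong descent conditions. Josz and Lai (2023, 2024) proved stability results for nonmonotone methods with small constant step sizes by approximating them with subgradient trajectories. In particular, strict local minimizers of locally Lipschitz semialgebraic functions are stable for the subgradient method in every dimension. The sequences in Eq. 3 need not follow such trajectories, since their steps may be almost orthogonal to the gradient.

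For a strictly convex quadratic and steps in one coordinate at a time, a linear change of variables turns Eq. 3 into the perceptron iteration. Its boundedness was studied by Block and Levin (1970) and Amaldi and Hauser (2005). For nonconvex functions, Powell (1973) showed that coordinate descent in three variables can cycle away from stationary points, but his function values do not increase.

We show that for analytic functions the answer changes between three and four variables. Theorem 1 excludes climbing unless f has a continuum of stationary points within a coordinate slice of dimension between 2 and n−2. No such slice exists for $n\le3$. Theorem 2 gives a polynomial in four variables with a strict local minimizer that can be left under every move limit. Theorem 3 transfers the mechanism to general objectives by adding variables.

The next section describes the algorithm and some paths that it can follow. The third section proves confinement and the fourth treats three test functions.

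## THE ALGORITHM AND ITS PATHS

**Search direction:** We restate the direction of Hu and Wang (2013). Its parameters are $c_1>0$, $0<c_2<1$, $\tau>0$ and $\mu>1$. If $g_i=0$ at the current point, then $s_i=0$. Otherwise, put:

$$\underline a_i=\tau\|g\|+\frac{1-c_2}{c_1^2\max(|g_i|,0.01)},\qquad b_i=\frac{\mu(1-c_2)}{c_1^2\,\underline a_i}$$

The asymptote may be placed at any distance $a_i\ge\underline a_i$. After the substitution $s_i=-t\,\mathrm{sign}(g_i)$, the i-th subproblem is to minimize:

$$-|g_i|t+\frac{b_it^2}{a_i+t}\qquad\text{subject to}\quad |t|\le\min(c_1,c_2a_i)$$

The derivative $-|g_i|+b_i\big(1-a_i^2/(a_i+t)^2\big)$ is increasing in t. Hence:

$$s_i=-\mathrm{sign}(g_i)\min\{c_1,\ a_i\,\omega(|g_i|/b_i)\} \tag{4}$$

where $\omega(r)=\min\{c_2,(1-r)^{-1/2}-1\}$ for $r<1$ and $\omega(r)=c_2$ for $r\ge1$.

**Algorithm 1 (Hu and Wang, 2013):**

**Step 1:** Choose $x^0$, the parameters above, $\rho\in(0,1/2)$, M, λ, the $h_k$ and the weights in $\bar f_k$. Set k = 0

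**Step 2:** Stop if $g(x^k)=0$. Otherwise choose asymptotes $a_i\ge\underline a_i$ and compute $s^k$ from Eq. 4

**Step 3:** Starting from α = 1, reduce α until Eq. 2 holds

**Step 4:** Set $x^{k+1}=x^k+\alpha s^k$, increase k by one and return to Step 2

We have set the stopping tolerance to zero. The escapes constructed below take finitely many steps, so a sufficiently small positive tolerance would also do. By Eq. 4, every run is sign-consistent with move limit $c_1$.

**Axis paths:** An axis path is a finite sequence in which each step s, taken at a point x, changes one coordinate and satisfies $g(x)^Ts<0$. The **cost** of a step is:

$$\max\{0,\ f(x+s)-f(x)-\tfrac12 g(x)^Ts\} \tag{5}$$

The cost of a path is the sum of the costs of its steps.

**Lemma 1:** Let $x^0,\dots,x^N$ be an axis path of cost D whose steps have length at most $c_1$. Suppose that $f\ge f_->0$ at its points. Fix $c_2,\tau,\rho,M$, the weights and $\varepsilon>0$. In each of the following settings, μ and the asymptotes can be chosen so that the k-th iterate of Algorithm 1, started at $x^0$, is within ε of $x^k$ for all $k\le N$:

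- (i) λ and γ are prescribed with $\gamma\ln\lambda>MD/f_-$, and the $h_k$ are chosen suitably
- (ii) A positive summable sequence $h_k$ is prescribed, and λ is sufficiently large

**Proof:** Let step k change coordinate $i_k$. For $0<\zeta\le c_1$, put $\tilde x^0=x^0$ and $\tilde x^{k+1}=\tilde x^k+\tilde s^k$, where:

$$\tilde s^k=x^{k+1}-x^k-\zeta\sum_{j\ne i_k}\mathrm{sign}\big(g_j(\tilde x^k)\big)e_j$$

Here the $e_j$ are the unit vectors and sign(0) = 0. As $\zeta\to0$, the new points and their costs tend to the old ones. Take ζ so small that $\|\tilde x^k-x^k\|<\varepsilon$ and the signs of the $g_{i_k}$ are unchanged. In setting (i), we also keep $\gamma\ln\lambda>MD/f_-$ after replacing D and $f_-$ by the cost and the least value of the new sequence.

Now $\tilde s_i^k=0$ if $g_i(\tilde x^k)=0$. Otherwise $\tilde s_i^k$ has the opposite sign and $0<|\tilde s_i^k|\le c_1$. Equation 4 produces this component when $a_i=|\tilde s_i^k|/\omega(|g_i|/b_i)$. These finitely many numbers tend to infinity with μ, while $\underline a_i$ does not depend on μ. They are therefore admissible for large μ.

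It remains to make α = 1 acceptable. In setting (ii) this holds for large λ, because $\bar f_k>0$ and $h_k>0$.

In setting (i), let $d_k$ be the cost of $\tilde s^k$ and put $D_k=\sum_{r=0}^{\min(k,M-1)}d_{k-r}$. Since $\rho<1/2$ and $f(\tilde x^{j+1})\le f(\tilde x^j)+d_j$ for all j, we have:

$$f(\tilde x^{k+1})-\rho\, g(\tilde x^k)^T\tilde s^k\le f(\tilde x^k)+d_k\le\bar f_k+D_k$$

Take $h_k=D_k/(f_-\ln\lambda)$ for $k<N$ and $h_k=0$ afterwards. Then $\lambda^{h_k}\bar f_k\ge\bar f_k+D_k$, so Eq. 2 holds. Moreover, $\sum h_k\le MD/(f_-\ln\lambda)\le\gamma$. ∎

The next lemma shows that a slightly tilted circular trough can be travelled in either direction at small cost.

**Lemma 2:** For $p,q>0$ and a constant $R>0$, write:

$$E=p^2+q^2-R,\qquad \theta=p^2-q^2,\qquad H(p,q)=E^2+G(\theta)$$

where G is continuously differentiable. Let $\beta>0$, $|\theta_0|,|\theta_1|<R-\beta$ and $|\theta_1-\theta_0|\ge4\beta$. Suppose that $|G'|\le\beta$ between $\theta_0$ and $\theta_1$. Then H has an axis path from $(E,\theta)=(-\beta,\theta_0)$ to $(E,\theta)=(-\beta,\theta_1)$ along which θ is monotone. Its steps have length at most $2\sqrt\beta$ and its cost is at most $14\beta|\theta_1-\theta_0|$.

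**Proof:** Exchanging p and q if necessary, assume $\theta_1>\theta_0$. Put $X=p^2$ and $Y=q^2$. The partial derivatives with respect to p and q have the signs of:

$$H_X=2E+G'(\theta),\qquad H_Y=2E-G'(\theta)$$

Write $\theta_1-\theta_0=2Nt$ with N a positive integer and $2\beta\le t\le4\beta$. Repeat the following pair of steps N times.

At $E=-\beta$ we have $H_X\le-\beta$, and we increase X by t. Then $\beta\le E\le3\beta$, so $H_Y\ge\beta$, and we decrease Y by t. This restores $E=-\beta$.

Each step increases θ by t. The numbers $X=(R+E+\theta)/2$ and $Y=(R+E-\theta)/2$ stay positive, and p or q changes by at most $\sqrt t\le2\sqrt\beta$.

Along each step $|H_X|,|H_Y|\le7\beta$, so H changes by at most $7\beta t$. If p is replaced by p′, then $2p|p'-p|\le2|p'^2-p^2|=2t$, and likewise for q. Hence $\frac12|\nabla H^Ts|\le7\beta t$, and each of the 2N steps costs at most $14\beta t$. ∎

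## CONFINEMENT TO A VALLEY

In this section all sets lie in an open set on which f is real analytic. For $I\subset\{1,\dots,n\}$, let $\mathbb R^I$ be the span of the $e_i$ with $i\in I$, and let $x_I$ be the corresponding part of x. Put:

$$Z_I=\{x: g_i(x)=0\text{ for all }i\in I\},\qquad I(x)=\{i:g_i(x)=0\}$$

A **flat set of order d** is a compact connected set, with more than one point, that lies in $Z_I\cap(x+\mathbb R^I)$ for some x and some I with $|I|=d$. Thus it consists of stationary points of the restriction of f to a coordinate slice of dimension d. There is no flat set of order 0.

An index j is **locked** on a set if $g_j$ has a constant nonzero sign $\sigma_j$ there. Along a sign-consistent sequence in that set, $\sigma_jx_j$ is nonincreasing.

The first lemma is a one-sided statement of Sard type. Differentiating along the pieces of a stratification, as its proof does, is a familiar device (Bolte *et al.*, 2007).

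**Lemma 3:** Let I and J be complementary sets of indices and fix signs $\sigma_j$, $j\in J$. Write $z'\preceq z$ if $\sigma_j(z_j'-z_j)\le0$ for all $j\in J$. The set:

$$Z=\{x\in Z_I:\ \sigma_jg_j(x)>0\text{ for all }j\in J\}$$

is covered by countably many sets W with the following property. If $z,z'\in W$ and $z'\preceq z$, then $f(z')\le f(z)$, with equality only if $z'_J=z_J$.

**Proof:** Consider an analytic function, not identically zero, on a connected analytic manifold. At each of its zeros, in a chart, some derivative of order at least zero vanishes and has nonzero differential. Its zeros are therefore covered by countably many connected analytic hypersurfaces.

We claim that, for every connected analytic submanifold V, the set $Z_I\cap V$ is covered by countably many analytic submanifolds that lie in $Z_I$ and on which $x\mapsto x_J$ has constant rank. We use induction on dim V, the case of dimension zero being clear.

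If some $g_i$ with $i\in I$ is not identically zero on V, apply the induction hypothesis to the hypersurfaces that cover its zeros. Otherwise $V\subset Z_I$, and the points of maximal rank form an open submanifold. In each connected chart, the remaining points are zeros of a minor that is not identically zero, and the induction hypothesis applies again. This proves the claim, which we apply to the components of the domain.

Now let V be one of the resulting manifolds and let $y\in V\cap Z$. By the rank theorem, V has coordinates $(\xi,\zeta)$ on a box centered at y in which $x_J=\Psi(\xi)$ for an immersion Ψ. On V we have $df=g_J^Tdx_J$. Hence $f=\Phi(\xi)$ on the box, and $D\Phi(0)=g_J(y)^TD\Psi(0)$.

If the rank is zero, f and $x_J$ are constant on the box, which serves as W. Otherwise put $\kappa=\min_{j\in J}|g_j(y)|>0$. The function $\Phi-g_J(y)^T\Psi$ has zero derivative at 0, and Ψ is bi-Lipschitz near 0. So on a small neighborhood W of y in V:

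$$\big|f(z')-f(z)-g_J(y)^T(z'_J-z_J)\big|\le\tfrac\kappa2\|z'_J-z_J\|_1$$

If $z'\preceq z$, then $g_J(y)^T(z'_J-z_J)\le-\kappa\|z'_J-z_J\|_1$. Therefore $f(z')-f(z)\le-\frac\kappa2\|z'_J-z_J\|_1$. Countably many such neighborhoods cover $V\cap Z$. ∎

We shall use two standard facts. The nonempty compact subsets of a compact set form a compact space under the Hausdorff distance. A Hausdorff limit of finite sequences whose step lengths tend to zero is connected.

**Lemma 4:** Let S be a compact set containing no stationary point and no flat set of order at most n−2. Let $P_\nu$ be finite sign-consistent sequences in S whose move limits tend to zero. Suppose that $P_\nu\to\Gamma$ in the Hausdorff distance and that f is constant on Γ. Then I(x) is the same for all $x\in\Gamma$.

**Proof:** The set Γ is connected, and we may assume that it has more than one point. If $|I(x)|=n-1$ throughout Γ, then Γ is the disjoint union of the closed sets $\Gamma\cap Z_I$ with $|I|=n-1$. The conclusion then follows from connectedness. We show that the remaining case is impossible.

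Choose $y\in\Gamma$ with $|I(y)|$ minimal, and suppose that $|I(y)|\le n-2$. Put $I=I(y)$ and let J be its complement. Take a closed ball B centered at y that does not contain Γ and on which all indices in J are locked. For $x\in\Gamma\cap B$ we have $I(x)\subset I$, and minimality gives equality. Thus $\Gamma\cap B\subset Z_I$.

Choose terms $y^\nu$ of $P_\nu$ with $y^\nu\to y$. Let $Q_\nu$ be the maximal block of consecutive terms that contains $y^\nu$ and lies in B. For large ν, some term of $P_\nu$ lies outside B, so $Q_\nu$ comes within one step of $\partial B$. Along a subsequence, $Q_\nu$ tends to a connected set $\Gamma'\subset\Gamma\cap B$ containing y and a point of $\partial B$.

Any two terms of $Q_\nu$ are comparable under the relation ⪯ defined by the locked signs. Passing to the limit, any two points of Γ′ are comparable as well.

The set Γ′ lies in $Z_I$ and is not flat, so $x_J$ is not constant on it. By connectedness, $x_J$ takes uncountably many values on Γ′. Hence some set W of Lemma 3 contains two points of Γ′ with different $x_J$. These points are comparable, so their function values differ. This contradicts the constancy of f on Γ. ∎

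**Theorem 1:** Let $U\subset\mathbb R^n$ be bounded and open, let f be real analytic near $\overline U$, and let:

$$\ell_0<\ell_1<\min_{\partial U}f$$

Suppose that $\{x\in U:\ell_0\le f(x)\le\ell_1\}$ contains no flat set of order d with $2\le d\le n-2$. Then there is $\bar c>0$ such that every sign-consistent sequence with move limit $\bar c$ that starts in $U\cap\{f\le\ell_0\}$ stays in $U\cap\{f<\ell_1\}$. In particular, this holds for every run of Algorithm 1 with $c_1\le\bar c$, whatever its asymptotes and other parameters.

**Proof:** By Sard's theorem, the critical values of f on $\overline U$ form a closed null set. Shrinking $[\ell_0,\ell_1]$ only strengthens the conclusion. We may therefore assume that the compact set:

$$S=\{x\in\overline U:\ell_0\le f(x)\le\ell_1\}\subset U$$

contains no stationary point.

The function f is not constant on any nondegenerate segment in $U\cap\{f\le\ell_1\}$. Indeed, analytic continuation along the line would give the same value at a point of $\partial U$. Thus S has no flat set of order 1 either, and Lemma 4 applies to S.

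*An ascent with as many locked indices as possible.* An **ascent** in a compact set C is a family $(P_\nu)_{\nu\ge1}$ of finite sign-consistent sequences in C with two properties. Its move limits tend to zero. Also, for some fixed $t_0<t_1$, every $P_\nu$ starts at a value at most $t_0$ and ends at a value at least $t_1$.

Suppose that the theorem fails. Then sequences with move limits tending to zero start in $U\cap\{f\le\ell_0\}$ and leave $U\cap\{f<\ell_1\}$. The latter set has positive distance from the complement of U. For small move limits, the first term outside it therefore lies in U and has value at least $\ell_1$.

Fix $\ell_0<t_0<t_1<\ell_1$. In each sequence, take the first term with value at least $t_1$ and the last earlier term with value at most $t_0$. By uniform continuity, the block from the earlier term to the later one lies in S once the move limit is small. Thus S contains an ascent.

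Among compact subsets of S that contain an ascent, choose one, C, with the largest number of locked indices. Let J be the set of these indices and I its complement. From now on, $(P_\nu)$ is an ascent in C and $t_0<t_1$ are its levels.

*A crossing point outside $Z_I$.* For $t\in(t_0,t_1)$, let $y_t^\nu$ be the first term of $P_\nu$ with value at least t. Then $f(y_t^\nu)\to t$. By a diagonal argument, assume that $y_t^\nu$ converges for every rational t. For every real $t\in(t_0,t_1)$, choose a cluster point $y_t$ of $(y_t^\nu)$, so that $f(y_t)=t$.

If $t<r<t'$ with r rational, then $y_{t'}^\nu\preceq y_r^\nu\preceq y_t^\nu$, because the indices in J are locked. Since $y_r^\nu$ converges, it follows that $y_{t'}\preceq y_t$.

If all the $y_t$ belonged to $Z_I$, two of them, with $t<t'$, would lie in the same set W of Lemma 3. This would give $t'\le t$, which is false. Hence there are t and $i\in I$ with $g_i(y_t)\ne0$. Fix them, put $\sigma_i=\mathrm{sign}\,g_i(y_t)$, and pass to a subsequence on which $y_t^\nu\to y_t$.

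*The contradiction.* For integers N with $1/N<t-t_0$, let $P_{\nu,N}$ be the block of $P_\nu$ that ends at $y_t^\nu$ and starts at the last earlier term with value at most $t-1/N$. For fixed N, any infinite subfamily of these blocks is an ascent.

All indices in $J\cup\{i\}$ are locked on the compact set:

$$C_N=\{x\in C:\sigma_ig_i(x)\ge1/N\}$$

By the choice of C, only finitely many of the blocks $P_{\nu,N}$ lie in $C_N$. We can therefore choose $\nu(N)\to\infty$ so that $P_{\nu(N),N}$ has a term with $\sigma_ig_i<1/N$.

Along a subsequence, these blocks tend to a connected set $\Gamma\subset S$. Their values lie between $t-1/N-o(1)$ and $t+o(1)$, so $f=t$ on Γ. The set Γ contains $y_t$, where $\sigma_ig_i>0$, and a point where $\sigma_ig_i\le0$. Hence $g_i$ vanishes at some, but not all, points of Γ. This contradicts Lemma 4. ∎

**Corollary 1:** Let U, f, $\ell_0$ and $\ell_1$ be as in the first sentence of Theorem 1. The conclusion of the theorem holds in each of the following cases:

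- (a) $n\le3$
- (b) U is convex and f is convex on U
- (c) f is a polynomial of degree $K\ge2$ whose coefficients lie outside a certain proper algebraic set, which depends only on n and K

**Proof:** In case (a), there is no d with $2\le d\le n-2$.

In case (b), two points of a flat set would both minimize f on the intersection of U with their slice. Then f would be constant between them, which was excluded in the proof of Theorem 1.

In case (c), let $f_K$ be the homogeneous part of degree K. Require that, for every nonempty I, its restriction to $\mathbb C^I$ has no stationary point other than 0. This means that finitely many discriminants are nonzero, and it holds for $f_K=\sum x_i^K$. The restriction of f to any slice then has a bounded set of complex stationary points, because the leading part dominates its gradient at infinity. A bounded complex algebraic set is finite, so there is no flat set. ∎

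Take U to be a small ball around a strict local minimizer. In each of these cases, every run that starts close enough to the minimizer stays in the ball once $c_1$ is small, however large λ is.

## TEST FUNCTIONS

The statements in this section are proved and do not rely on computed runs.

**Function 1:** The multimodal function tested by Hu and Wang (2013):

$$f(x)=2x_1^2-1.05x_1^4+\tfrac16x_1^6-x_1x_2+x_2^2,\qquad x^0=(1.5,0.5)^T$$

Here $f(x^0)<0.59$, while $f\ge13/15$ on the line $x_1=1$ and $f\to\infty$ at infinity. Apply Corollary 1(a) with U the intersection of $\{x_1>1\}$ and a large disc. For small $c_1$, every run stays in U and so misses the global minimizer 0, whatever the other parameters are. The reported escape therefore depends on the move limit, which was $c_1=2$, as well as on λ.

**Function 2:** A polynomial in four variables:

$$f(x)=1+(x_1^2+x_2^2-x_4^2)^2+(x_3-x_4)^2+(x_1^2-x_2^2)(x_3-x_4)+x_4^4(1-2x_4)^2 \tag{6}$$

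We use the abbreviations:

$$u=x_4,\quad v=x_3-x_4,\quad \theta=x_1^2-x_2^2,\quad E=x_1^2+x_2^2-u^2,\quad \psi(u)=u^4(1-2u)^2$$

Then $f=1+E^2+v^2+\theta v+\psi(u)$. For each $u\ne0$, the circle $E=v=0$ is a flat set of order 2.

**Lemma 5:** Function 2 has compact sublevel sets and a strict local minimizer at 0, with f(0) = 1. Its minimum value is 697/729, and every stationary point with $f<1$ is a global minimizer.

**Proof:** Put $w=v+\theta/2$ and $T=x_1^2+x_2^2-\frac43u^2$. Completing squares gives:

$$f=1+w^2+x_1^2x_2^2+\tfrac34T^2+\chi(u),\qquad \chi(u)=u^4\big((1-2u)^2-\tfrac13\big) \tag{7}$$

We have $\chi'(u)=24u^3(u-\frac16)(u-\frac23)$ and $\min\chi=\chi(\frac23)=-\frac{32}{729}$. Also, $\chi(u)>0$ for small $u\ne0$ and $\chi(u)\to\infty$ as $|u|\to\infty$. All assertions except the last follow from Eq. 7.

Use $(x_1,x_2,w,u)$ as coordinates. At a stationary point:

$$w=0,\qquad x_1(2x_2^2+3T)=0,\qquad x_2(2x_1^2+3T)=0,\qquad \chi'(u)=4uT$$

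If $x_1$ and $x_2$ are both zero or both nonzero, then θ = 0 and v = 0, so $f=1+E^2+\psi\ge1$. Otherwise T = 0, $\chi'(u)=0$ and $f=1+\chi(u)$. In this case $f<1$ forces $u=2/3$. ∎

By Eq. 7, the hyperplane $u=1/6$ separates 0 from all points with $f<1$, and $f\ge1+\chi(1/6)>1$ on it. This is the barrier to be climbed.

**Theorem 2:** Let f be Function 2. Fix any $c_1>0$ and $\varepsilon>0$, any admissible $c_2,\tau,\rho,M$ and weights, and any λ and γ with:

$$\gamma\ln\lambda\ge3M$$

There are a starting point with $\|x^0\|<\varepsilon$ and a choice of μ, the asymptotes and the $h_k$ for which Algorithm 1 comes within ε of a global minimizer. If instead a positive summable sequence $h_k$ is prescribed, the same conclusion holds for sufficiently large λ.

**Proof:** Choose an integer $N_0\ge2$ such that $u_0=1/(2N_0)$ satisfies $\sqrt3\,u_0<\varepsilon$. Let $L\ge1$ bound $|\partial^2f/\partial x_4^2|$ on $[0,1]^4$. Put $\delta=1/(2N)$, where N is a multiple of $N_0$ so large that:

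$$\delta<\min\Big\{\frac{u_0^2}{4L},\ \frac{c_1^2}4,\ \frac1{100}\Big\}$$

We shall use the formulas:

$$g_3=2v+\theta,\qquad g_4=\psi'(u)-\theta-2v-4uE \tag{8}$$

For $0\le u\le1/2$ we have $0\le4u(1-2u)\le1/2$, and therefore:

$$\psi'(u)=4u^3(1-2u)(1-3u)\le\tfrac12u^2 \tag{9}$$

For $u_0\le u\le1/2$, let A(u) be the point with:

$$x_1,x_2>0,\qquad x_3=x_4=u,\qquad E=-\delta,\qquad\theta=-\tfrac34u^2$$

We start at $x^0=A(u_0)$, whose norm is at most $\sqrt3\,u_0$. Whenever $u'=u+\delta\le1/2$, the following five moves form an axis path in $[0,1]^4$ from A(u) to A(u′).

*Move 1.* At A(u) we have $g_3=-\frac34u^2<0$. Increase $x_3$ by δ, so that v = δ. The expression in Eq. 5 equals $\delta(\delta-\frac38u^2)<0$, so the cost is zero.

*Move 2.* As a function of $(x_1,x_2)$, f is now $E^2+\delta\theta$ plus a constant. Apply Lemma 2 with $R=u^2$ and β = δ to bring θ to $\frac34u^2$. The cost is at most $21\delta u^2$.

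*Move 3.* Equations 8 and 9 now give:

$$g_4\le\tfrac12u^2-\tfrac34u^2-2\delta+4u\delta\le-\tfrac14u^2$$

Increase $x_4$ by δ. The cost is zero, because $\frac12g_4\delta+\frac12L\delta^2<0$. Now v = 0 and $E=-\delta-d$, where $d=u'^2-u^2\le\delta$.

*Move 4.* We have $g_1=4x_1E<0$. Increase $x_1^2$ by d, which restores $E=-\delta$ and gives $\theta=u'^2-\frac14u^2$. The function decreases by $d(2\delta+d)$. Since $2x_1s_1\le d$, we also have $-\frac12g^Ts\le d(\delta+d)$. The cost is again zero.

*Move 5.* Apply Lemma 2 with $R=u'^2$, β = δ and constant G to bring θ to $-\frac34u'^2$. The cost is at most $28\delta u'^2$, and we arrive at A(u′).

In Moves 2 and 5, the conditions of Lemma 2 on $\theta_0$ and $\theta_1$ follow from $\delta<u^2/4$. All steps have length at most $2\sqrt\delta\le c_1$. Repeating the five moves, we reach A(1/2) at a total cost of at most:

$$49\delta\sum_{j=1}^N(j\delta)^2\le\tfrac{49}3\big(\tfrac12+\delta\big)^3<2.2$$

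One more application of Move 1 gives $f=1+2\delta^2-\frac3{16}\delta<1$ at no cost.

From there, take steps $s=-\alpha g_ie_i$, where i maximizes $|g_i|$. The set $\{f\le1\}$ is compact. Hence, for a small fixed $\alpha>0$, these steps have length at most $c_1$ and decrease f by at least $\frac\alpha2g_i^2$. They cost nothing, and the sequence either ends or accumulates at a stationary point with $f<1$. By Lemma 5, finitely many of them bring us within ε/2 of a global minimizer.

The whole path has cost $D<2.2$, and we may take $f_-=697/729$. Thus $MD/f_-<3M$, and Lemma 1 with accuracy ε/2 completes the proof. ∎

Adding $x_5^2+\dots+x_n^2$ to Eq. 6 gives the same result for every $n\ge4$. The bound $n\le3$ in Corollary 1(a) is therefore sharp.

**Function 3:** The lift of a given objective. Let $\varphi:\mathbb R^m\to(0,\infty)$ be continuously differentiable. For $p,q\in\mathbb R$ and $y,z\in\mathbb R^m$, put:

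$$f(p,q,y,z)=\varphi\big(z+\theta(y-z)\big)+\|y-z\|^2+(p^2+q^2-2)^2,\qquad\theta=p^2-q^2 \tag{10}$$

The quantities p, q, $y-z$ and $z+\theta(y-z)$ form global coordinates in which the three terms separate. Thus the local minimizers of f are exactly the points where $p^2+q^2=2$ and $y=z$ is a local minimizer of φ. The corresponding values of f and φ agree. We write $\hat z=(\sqrt{3/2},\sqrt{1/2},z,z)$ for the lift of z.

**Theorem 3:** Suppose that no partial derivative of φ vanishes on a nonempty open set. This holds, for example, if φ is analytic and depends on each variable. Let $z^0\ne z^1$ be interior points of a compact box Q with sides parallel to the axes, and put $\Lambda=\max_Q\|\nabla\varphi\|_\infty$. Fix any $c_1>0$ and $\varepsilon>0$, any admissible $c_2,\tau,\rho,M$ and weights, and any λ and γ with:

$$\gamma\ln\lambda\ge\frac{60M\Lambda\|z^1-z^0\|_1}{\min_Q\varphi}$$

Then, for a suitable choice of μ, the asymptotes and the $h_k$, some run of Algorithm 1 on Function 3 starts within ε of $\hat z^0$ and comes within ε of $\hat z^1$.

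**Proof:** Let $\delta>0$ be small and put $\beta=\Lambda\delta$. A lattice path with at most $\|z^1-z^0\|_1/\delta$ steps $d=\pm\delta e_i$, monotone in each coordinate, joins $z^0$ to a point within $\sqrt m\,\delta$ of $z^1$.

The zero sets of the partial derivatives of φ are closed and nowhere dense. After a translation by less than δ, no vertex of the path lies in any of them. For small δ, the δ-neighborhood of the translated path lies in Q.

Put $E=p^2+q^2-2$. Suppose that $y=z$ is a vertex, $p,q>0$, $E=-\beta$ and θ = 1. We carry out the next lattice step d as follows.

First, if $d^T\nabla\varphi(z)>0$, use Lemma 2 with R = 2 and constant G to bring θ to −1. In either case we now have $d^T\nabla_yf=\theta\,d^T\nabla\varphi(z)<0$. Replace y by $y+d$, at a cost of at most $\frac32\Lambda\delta+\delta^2$.

Next, if θ = −1, bring it back to 1 by Lemma 2. Here $G(\theta)=\varphi(z+\theta d)+\delta^2$, so $|G'|\le\beta$ on $[-1,1]$.

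Finally, at θ = 1 we have $\nabla_zf=-2d$. Replace z by $z+d$. This lowers f by $\delta^2$ and costs nothing. The initial conditions now hold at the next vertex.

Each use of Lemma 2 costs at most $28\Lambda\delta$. For small δ, all steps have length at most $c_1$ and one lattice step costs at most $58\Lambda\delta$. The whole axis path therefore costs at most $58\Lambda\|z^1-z^0\|_1$, and $f\ge\min_Q\varphi$ along it. Its ends tend to $\hat z^0$ and $\hat z^1$ as $\delta\to0$. Lemma 1 completes the proof. ∎

## CONCLUSION

For analytic functions of at most three variables, no amount of relaxation lets the algorithm climb out of a bounded valley with sufficiently short steps. In higher dimensions, climbing with arbitrarily short steps requires a flat set of order between 2 and n−2. Four variables leave room for such a set. Two of them travel back and forth along an almost level trough, and this reverses the signs of the other two partial derivatives in turn. The other two variables can then be carried uphill by steps that each point downhill.

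These results have three limitations. The threshold $\bar c$ in Theorem 1 comes from compactness and is not explicit. The escaping runs are steered, since μ, the asymptotes and the distribution of the relaxation are chosen with knowledge of f and $c_1$. They show what the algorithm permits and do not give a practical global method. Finally, we have not determined whether Corollary 1(a) extends to smooth functions that are not analytic.
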